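# Provable RL with Almost Exogenous Distractors via Path Homotopy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exogenous Block MDP (EX-BMDP) of Efroni et al. (2021) assumes that the agent has no effect on the distractors in its observations. Under this assumption, near-deterministic environments can be explored with polynomially many episodes. We determine what happens when the distractors may notice the agent with probability $1-e^{-\rho}$ at each step.

For fixed $\rho>0$, $S\ge3$ endogenous states, $A\ge S-1$ actions and growing horizon $H$, the minimax cost of exploration under deterministic dynamics is $\exp\big(\sqrt{2\rho H\ln(S-1)}\big)$, up to polynomial factors. At the level of stochasticity that Efroni et al. allow, it rises to $\exp\big((1+o(1))\rho H\ln(S-1)/\ln H\big)$.

For learners that are not told $S$, we also characterize the cost of every individual deterministic transition graph, up to a polynomial, by counting homotopy classes of paths. In particular, every grid world with at most one obstacle has polynomial cost, while two obstacles can force cost $e^{\Omega(\sqrt H)}$. One algorithm, Local Path Elimination, gives all the upper bounds.

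## 1 Introduction

An agent with a camera sees a great deal that has no bearing on its task. Efroni et al. (2021) model this with a small *endogenous* state, which the agent controls, and a large *exogenous* state, which evolves on its own. Their algorithm, Predictive Path Elimination (PPE), trains a classifier to tell action sequences apart from the observations they produce, and merges the sequences it cannot distinguish. This works because the exogenous state carries no information about the agent's route.

Their motivating example is an agent walking beside a pond, with ducks as distractors. Real ducks occasionally swim away from a passer-by. They still have no effect on the agent's motion or task, but their positions now hold a faint record of where it has been. This suggests the following question:

*How hard is exploration when the distractors never affect the agent, but the agent slightly affects the distractors?*

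We measure this influence by a *leakage* parameter $\rho$, where $\rho=0$ is the EX-BMDP and $\rho=\infty$ is unrestricted influence. The two endpoints are understood (Efroni et al., 2021; Modi et al., 2020). We determine the minimax cost between them. In the table, $\eta$ is the distance of the endogenous dynamics from determinism, $S\ge 3$ and $A\ge S-1$ are fixed, and $\lambda=\ln(S-1)$.

| | $\rho=0$ | fixed $0<\rho<\infty$ (this work) | $\rho=\infty$ |
|---|---|---|---|
| $\eta=0$ | polynomial | $\exp\big(\sqrt{2\rho\lambda H}+O(\ln H)\big)$ | $e^{\Theta(H)}$ |
| $\eta=\frac1{4SH}$ | polynomial | $\exp\big((1+o(1))\rho\lambda H/\ln H\big)$ | $e^{\Theta(H)}$ |

Deterministic problems thus remain subexponential even if the ducks notice the agent 99% of the time. Near-determinism, which is harmless without leakage, becomes very costly with it.

The worst case does not tell us which environments are hard. We show that a learner can cheaply verify that two paths meet when they differ by a short detour, and can chain such verifications together. For deterministic dynamics and unknown $S$, nothing does better by more than a polynomial. The cost is therefore governed by the number of paths modulo short detours. Around one pond this number grows linearly in $H$, and around two ponds it grows exponentially.

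## 2 Leaky Exogenous Block MDP Setting

**Notations.** We write $[n]=\{1,\dots,n\}$. There are $H$ time steps, a set $\mathcal A$ of $A\ge2$ actions, and a set $\mathcal S$ of $S$ endogenous states. Kernels may depend on the time step, so $S$ counts states per step. A *path to time $h$* is an open-loop sequence of $h-1$ actions.

**Definition 1 (Leaky EX-BMDP).** The latent state is $(s_h,\xi_h)$, where $s_h\in\mathcal S$ and the distractor $\xi_h$ lies in a countable set. The initial values $s_1,\xi_1$ are independent, and transitions factor as
$$T_h(s'\mid s,a)\;T^\xi_h(\xi'\mid\xi,s,a).$$
The agent observes $x_h\sim q_h(\cdot\mid s_h,\xi_h)$. Distinct latent states have disjoint emission supports, so some decoder $\phi^\star$ satisfies $\phi^\star(x_h)=s_h$. The process has *leakage $\rho$* if, for all $h,\xi,s,a,\tilde s,\tilde a$,
$$\big\|T_h^\xi(\cdot\mid\xi,s,a)-T_h^\xi(\cdot\mid\xi,\tilde s,\tilde a)\big\|_{\rm TV}\le1-e^{-\rho}.$$

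**Assumption 1 (Near-determinism).** There are a state $s^\circ$ and maps $f_h:\mathcal S\times\mathcal A\to\mathcal S$ such that the law of $s_1$ and each $T_h(\cdot\mid s,a)$ are within $\ell_1$ distance $\eta\le1/(4H)$ of the point masses at $s^\circ$ and $f_h(s,a)$, respectively.

We call $(s^\circ,f)$ the *skeleton*, and a departure from it a *slip*. Each step slips with probability at most $\eta/2$, so an episode has no slip with probability at least $7/8$. The *end state* $s(\upsilon)$ of a path $\upsilon$ is the state it reaches in the skeleton.

**Assumption 2 (Realizability).** The learner knows $\rho\in(0,\infty)$, $\eta$, and a finite class $\Phi\ni\phi^\star$ of decoders with a common range of size $R\ge S$. When $S$ is known, $R=S$.

**Justification of assumptions.** Assumption 1 is weaker than the condition $\eta\le1/(4SH)$ used for PPE. Decoder realizability is standard (Du et al., 2019; Mhammedi et al., 2024). Leakage limits how often the distractor reacts to the agent, but not how much it remembers.

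**Goal.** We study reward-free exploration. A set $\Psi_h$ of paths to time $h$ is a *path cover* if every state that the skeleton can reach at time $h$ is the end state of a path in $\Psi_h$. A path cover reaches each endogenous state with probability within $\eta H/2$ of the best possible. The learner interacts in episodes, using arbitrary history-dependent policies, and then returns path covers $\Psi_1,\dots,\Psi_H$. Its *cost* is the number of episodes plus $\sum_h|\Psi_h|$, which is the price of trying each returned path once.

## 3 Limits of Prior Approaches

**Path prediction.** Consider the *diary distractor*. At each step it appends $(s_h,a_h)$ to a list with probability $1-e^{-\rho}$, and appends a blank otherwise. It has leakage $\rho$, and any two distinct paths induce observation laws at total variation distance at least $1-e^{-\rho}$. With the Bayes classifier and exact expectations, PPE merges two paths only when this distance is at most $5/16$. So for $e^{-\rho}<11/16$ it keeps all $A^{H-1}$ paths, even when $S=1$. The related state comparisons of Du et al. (2019) and Levine et al. (2024) also rely on noise that is unaffected by the route.

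**Coverability.** EX-BMDPs have small coverability (Xie et al., 2022), which Mhammedi et al. (2024) use to solve them with resets. The argument needs the law of $\xi_h$ to be the same under all policies, and this fails under leakage.

**Action-dependent noise.** Controllable but irrelevant features are a known practical difficulty (Burda et al., 2018; Wang et al., 2022). With unrestricted influence, even a class containing an exact bisimulation does not prevent exponential sample complexity (Modi et al., 2020, Proposition B.1). These works do not quantify the cost as a function of the influence.

**Covering spaces.** Lifting an execution to a covering graph is a classical lower-bound technique for anonymous networks (Angluin, 1980). The closest result to our Theorem 1 is due to Chalopin et al. (2015). They show that an agent that sees its neighborhood can explore a graph and halt exactly when the clique complex has a finite universal cover. Homotopy generated by short cycles also appears in Barcelo et al. (2001) and Diestel et al. (2022). We borrow this viewpoint. In our problem the local structure must be inferred from noisy data, and the length of the cycles that can be recognized depends on the sample budget.

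## 4 Reinforcement Learning for Leaky EX-BMDPs

Local Path Elimination (LPE) extends and merges paths layer by layer, as PPE does. It differs in three ways:

- It only compares paths that share all but their last few actions.
- It records merges in a graph, so that they compose.
- Its classifier may abstain, at a price (Chow, 1970), after seeing the observation where the two paths separate. This filters out earlier slips.

Call a length $\ell\ge0$ *admissible* if $16\eta\ell\le e^{-\rho\ell}$. Let $\bar L$ be the largest admissible length, with $\bar L=\infty$ when $\eta=0$.

> **Algorithm 1: Test$(\pi,\alpha_0,\alpha_1)$.** The inputs are a path $\pi$ to time $t$ and two continuations of the same admissible length $\ell$.
>
> 1. Set $\gamma=e^{-\rho\ell}$. On the $i$-th call, set $n=\lceil60\gamma^{-1}\ln(2i^2R^2|\Phi|/\delta)\rceil$.
> 2. Collect $n$ triples $(x_t,x_{t+\ell},Y)$ by drawing $Y$ uniformly from $\{0,1\}$ and executing $\pi\alpha_Y$.
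> 3. A predictor $(\phi,s,s')$ abstains if $\phi(x_t)\ne s$, and otherwise predicts $\mathbf 1\{\phi(x_{t+\ell})=s'\}$. Abstaining has loss $\gamma$, and a wrong prediction has loss $1$.
> 4. Return *different* if some predictor has average loss at most $\gamma/4$, and *same* otherwise.

> **Algorithm 2: LPE.** The input is a schedule of anchor times $t(h)<h$ with $h-t(h)$ admissible.
>
> Start with a layer $V_1$ containing one node, labeled by the empty path. For $h=2,\dots,H$:
>
> 1. For each $u\in V_{t(h)}$, with label $\pi_u$, start an empty list of *leaders*. Process each pair $(v,a)\in V_{h-1}\times\mathcal A$ *below* $u$, meaning that $v$ is $u$ or a descendant of $u$:
>    - Choose actions $\alpha$ leading from $u$ to $v$ in the graph. The pair's continuation is $\alpha a$.
>    - Run Test with prefix $\pi_u$ against the continuation of each leader of $u$.
>    - If a call returns *same*, link the pair to that leader. Otherwise make the pair a leader.
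> 2. Let $V_h$ be the set of connected components of $V_{h-1}\times\mathcal A$ under all links. Add an edge with action $a$ from $v$ to the component of $(v,a)$. Label each component by $\pi_va$ for one of its members.
> 3. *(Only when $S$ is known.)* If some $u$ has $S$ leaders, pick one such $u$ and keep only the nodes of $V_h$ that contain its leaders.
>
> Return the labels of $V_h$ as $\Psi_h$.

Each test is one cost-sensitive classification problem over $\Phi$.

## 5 Theoretical Analysis and Discussion

The *trace* of a path is its sequence of state-action pairs in the skeleton.

**Definition 2 (Homotopy at scale $L$).** Two paths to time $h$ are *$L$-adjacent* if they have the same end state and their traces agree outside an interval of at most $L$ time steps. The equivalence relation this generates is *$L$-homotopy*. Let $W_L$ be the largest number of its classes at any time $h\le H$, and define
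$$C=\min_{0\le L\le\bar L}\ \max\{W_L,\;e^{\rho L}\}.$$

The width $W_L$ is nonincreasing in $L$, from $W_0=A^{H-1}$ to $W_H\le S$. The number $C$ depends only on the skeleton, $\rho$ and $\eta$.

**Theorem 1 (Cost of a given skeleton).**

(a) *Without knowing $S$ or $C$, LPE with restarts returns path covers with probability at least $1-\delta$, at cost*
$$O\Big(SAH\,C^3\ln\frac{R|\Phi|AHC}{\delta}\Big).$$

(b) *Let $\eta=0$. For every skeleton there are a class $\Phi$, with $|\Phi|=2$ and $R\le S+A^H$, and an instance with that skeleton and leakage $\rho$, such that the following holds. Suppose an algorithm returns path covers with probability at least $3/4$ on all deterministic instances with leakage $\rho$ and decoder in $\Phi$. Then on this instance its cost is at least $C/(4H)$ with probability at least $1/2$.*

Part (b) concerns algorithms that, like PPE, adapt to the number of states. The next theorem allows $S$ to be known. For $b\in(0,\infty]$, let $I_b(y)=\int_0^y\min\{t,b\}\,dt$. Its inverse is
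$$B_b(u)=\begin{cases}\sqrt{2u}&u\le b^2/2,\\ u/b+b/2&u>b^2/2.\end{cases}$$

**Theorem 2 (Worst-case cost).** *Let $S\ge3$ be known.*

(a) *Suppose $\bar L\ge1$, and let $B=B_{\rho\bar L}(\rho H\ln(S-1))$. With probability at least $1-\delta$, LPE returns path covers at cost*
$$O\Big(S^2AH\,e^{B+\rho}\Big(B+\ln\frac{SAH|\Phi|}{\delta}\Big)\Big).$$

(b) *Let $m=\min\{A,S-1\}$ and $b'=\ln(2/\eta)$. Let $K\ge1$ be an integer with*
$$K+1+\frac{I_{b'}(K\ln m)}{\rho\ln m}\le H.\tag{1}$$
*There is a class with $|\Phi|=m^K$ for which the following holds. If an algorithm returns path covers at cost at most $n$ with probability at least $3/4$ on every instance, then $n\ge m^K/(2K)$.*

The proof of (b) also shows that $\Omega(m^K/K)$ episodes are needed to visit a rewarding state even once with constant probability.

Let $N^\star$ be the least $n$ such that, for every $\Phi$ with $|\Phi|\le S^H$, some algorithm that knows all parameters returns path covers at cost at most $n$ with probability at least $3/4$ on every instance.

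**Corollary 1 (Sharp exponents).** *Fix $S\ge3$ and $A\ge S-1$, put $\lambda=\ln(S-1)$, and let $H\to\infty$.*

(a) *If $\eta=0$, then uniformly over bounded $\rho$,*
$$\ln N^\star=\sqrt{2\rho\lambda H}+O(\ln H).$$
*In particular, $N^\star$ is polynomial in $H$ if and only if $\rho=O(\ln^2H/H)$.*

(b) *If $\rho$ is fixed and $0<\eta\le1/(4H)$, then*
$$\ln N^\star=(1+o(1))\,B_{\ln(1/\eta)}(\rho\lambda H).$$
*For $\eta=1/(4SH)$, this is $(1+o(1))\rho\lambda H/\ln H$.*

All proofs are in the appendix.

**Why does LPE work?** Suppose two paths separate for $\ell$ steps and then meet. With probability $e^{-\rho\ell}$ the distractor misses the whole detour, so every classifier errs at about that rate. If the paths do not meet, the true decoder errs only when the agent slips. About $e^{\rho\ell}$ episodes distinguish these cases, provided that slips are rarer than misses.

**Where does the exponent come from?** Cut the horizon into windows and merge only within a window. After $j$ windows there are about $(S-1)^j$ candidate states. The base is $S-1$ because a candidate with $S$ distinct descendants covers every state, so the others can be dropped.

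With budget $e^B$, the next window can therefore have length $(B-j\lambda)/\rho$. Slips cap this length at about $b/\rho$, where $b=\ln(1/\eta)$. The lengths sum to $H$ when $I_b(B)\approx\rho\lambda H$. The lower bound builds a combination lock whose corridors have these lengths.

## 6 Example: Counting Ponds

A *park* is a finite connected set of $S$ cells in $\mathbb Z^2$, with a start cell. The actions are the four moves and *stay*, and a move that would leave the park has no effect. Let $X\subset\mathbb R^2$ consist of the cells (as points), the edges between adjacent cells, and the unit squares with all four corners in the park. A *pond* is a bounded component of $\mathbb R^2\setminus X$.

**Proposition 1.**

(a) *If the skeleton is a park with at most one pond and $\bar L\ge2$, then $C\le\max\{2SH,e^{2\rho}\}$.*

(b) *For fixed $\rho>0$, there are parks with two ponds and $O(H)$ cells for which $C=e^{\Omega(\sqrt H)}$.*

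By Theorem 1, a park with one pond has polynomial cost, whatever its shape and whatever the distractor remembers. Under deterministic dynamics this holds even if the distractor misses the agent only with probability $1/\mathrm{poly}(H)$ per step. A second pond can make the cost superpolynomial for every algorithm that adapts to $S$. The difference is that the fundamental group $\mathbb Z$ has linear growth, while the free group on two generators has exponential growth.

## 7 Conclusion

We quantified how much exploration depends on exact exogeneity. The worst-case exponent is of order $\sqrt H$ for deterministic dynamics and of order $H/\ln H$ at the stochasticity level allowed by PPE, and we identified the leading constant in both cases. For individual deterministic environments, the cost is governed by homotopy classes of paths.

Three gaps remain. The bounds in Theorem 1 differ by a cube, its lower bound requires $\eta=0$, and the sharp constants are proved only for $A\ge S-1$.

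# Appendix

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C derives Corollary 1, Appendix D proves Proposition 1, and Appendix E states the existing results that we use.

## A Sample Complexity of LPE

### A.1 Correctness

**Lemma 1.** *With probability at least $1-\delta$, every call to Test returns "same" if and only if $s(\pi\alpha_0)=s(\pi\alpha_1)$.*

*Proof.* Condition on everything before the $i$-th call. The triple $(s_t,\xi_t,x_t)$ is independent of $Y$, and $s_t=s(\pi)$ with probability at least $7/8$.

**Different end states.** The predictor $(\phi^\star,s(\pi),s(\pi\alpha_1))$ abstains with probability at most $1/8$. It predicts wrongly only if one of the last $\ell$ transitions slips. By admissibility, its expected loss is at most
$$\gamma/8+\eta\ell/2\le5\gamma/32.$$
By Fact 1 with $\theta=3/5$, its average loss exceeds $\gamma/4$ with probability at most $e^{-3n\gamma/160}\le\delta/(2i^2)$.

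**Equal end states.** Condition on a value of $(s_t,\xi_t,x_t)$ with $s_t=s(\pi)$. We couple the two continuations.

Under open-loop actions the endogenous process is autonomous, so we may draw both endogenous trajectories first. With probability at least $1-\eta\ell\ge15/16$ neither slips, and they end in the same state.

Given these trajectories, each distractor is a Markov chain with kernels $T_k^\xi(\cdot\mid\cdot,s_k,a_k)$. The two chains start at the same value. By Definition 1, a maximal coupling keeps them equal with probability at least $e^{-\rho}$ at each step. So with probability at least $15\gamma/16$ the final latent states coincide, and we let them emit the same observation.

On that event, a predictor that does not abstain is wrong for one of the two labels. Abstention depends only on $x_t$, so the conditional expected loss of any predictor is at least $\min\{\gamma,15\gamma/32\}$. Its unconditional expected loss is thus at least
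$$\tfrac78\cdot\tfrac{15}{32}\gamma>\tfrac25\gamma.$$
Apply Fact 1 with $\theta=3/8$ and take a union bound over the $R^2|\Phi|$ predictors. The test errs with probability at most $R^2|\Phi|e^{-9n\gamma/320}\le\delta/(2i^2)$.

Summing over $i$ proves the lemma. ∎

For the rest of Appendix A, assume that all tests are correct.

**Lemma 2.** *For every schedule and every $h$:*

1. *All paths leading to the same node of $V_h$ have the same end state.*
2. *The leaders of an anchor $u$ have distinct end states, so there are at most $S$ of them. Two pairs below $u$ with the same end state lie in the same component.*
3. *$\Psi_h$ is a path cover.*

*Proof.* We use induction on $h$; the case $h=1$ is immediate. By item 1 at time $h-1$, each node $v\in V_{h-1}$ has an end state $s(v)$. Hence each pair $(v,a)$ has the end state $f_{h-1}(s(v),a)$, whichever route to $v$ is tested. Correct tests link only pairs with equal end states, which gives item 1.

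A pair becomes a leader of $u$ exactly when no earlier leader of $u$ has its end state. Otherwise it is linked to that leader. This gives item 2.

Every reachable state at time $h$ is a successor of a reachable state at time $h-1$, so item 3 holds after step 2. If step 3 deletes nodes, the survivors have $S$ distinct end states, so item 3 still holds. ∎

### A.2 Proof of Theorem 1(a)

**Lemma 3.** *Run LPE with $t(h)=\max\{1,h-L\}$ and without step 3. For $L=0$, run it with no tests or links. Then $L$-homotopic paths lead to the same node, so $|V_h|\le W_L$.*

*Proof.* The case $L=0$ is trivial. Otherwise, we use induction on $h$ and consider two $L$-adjacent paths to time $h$.

Suppose their last trace entries agree. Then their prefixes to time $h-1$ are $L$-adjacent, and lead to the same node by induction. Their last actions also agree, so the paths lead to the same node.

Suppose instead that the last entries differ. Then the traces agree at all times before $h-L$, so the paths share their prefix to time $t(h)$. This prefix leads to some node $u$. The two final pairs lie below $u$ and have the same end state, so Lemma 2 puts them in the same component. ∎

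Now run phases $k=1,2,\dots$. Phase $k$ uses the schedule of Lemma 3 with $L=\min\{\bar L,\lfloor k/\rho\rfloor\}$, and is abandoned as soon as a layer has more than $e^k$ nodes. Return the output of the first phase that finishes. By Lemma 2, this output is correct.

Let $L^\circ$ attain the minimum that defines $C$. If $k\ge\ln C$, then $e^{\rho L^\circ}\le e^k$, so $L\ge L^\circ$ and $W_L\le C\le e^k$. Hence some phase $k\le1+\ln C$ finishes.

In each layer, phase $k$ has at most $e^k$ anchors, $Ae^k$ pairs per anchor and $S$ tests per pair. Each test has $\gamma^{-1}\le e^k$. There are $O(SAHC^2)$ calls in total, which bounds the index $i$ in Algorithm 1. Summing over phases gives the stated number of episodes. The output has size $O(HC)$. ∎

### A.3 Proof of Theorem 2(a)

Let $\lambda=\ln(S-1)$ and $b=\rho\bar L$. For $j=1,\dots,\lceil B/\lambda\rceil$, define
$$L_j=\min\Big\{\bar L,\ \Big\lceil\frac{B-(j-1)\lambda}{\rho}\Big\rceil\Big\}\ge1 .$$
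Since $t\mapsto\min\{t,b\}$ is nondecreasing,
$$\rho\sum_jL_j\ \ge\ \sum_j\min\{b,B-(j-1)\lambda\}\ \ge\ \frac{I_b(B)}{\lambda}=\rho H.$$
So windows of these lengths cover the horizon. Put $\tau_1=1$ and $\tau_{j+1}=\tau_j+L_j$. Run LPE with step 3 and with $t(h)=\tau_j$ for $\tau_j<h\le\tau_{j+1}$.

Within window $j$, links join only pairs below the same anchor. By induction on $h$, different anchors therefore have disjoint sets of descendants. By Lemma 2, the descendants of an anchor in each new layer correspond to its leaders.

At the end of the window, either step 3 leaves $S$ nodes, or every anchor has at most $S-1$ leaders. Hence
$$|V_{\tau_{j+1}}|\le\max\{S,(S-1)|V_{\tau_j}|\},$$
which gives $|V_{\tau_j}|\le2e^{(j-1)\lambda}$.

A layer in window $j$ thus needs at most $2e^{(j-1)\lambda}\cdot SA\cdot S$ tests, each with
$$\gamma^{-1}\le e^{\rho L_j}\le e^{B-(j-1)\lambda+\rho}.$$
There are at most $2S^2AHe^B$ calls in total, so the logarithm in Algorithm 1 is $O(B+\ln(SAH|\Phi|/\delta))$. Multiplying and summing over layers gives the bound. The output has size at most $2SHe^B$, and it is correct by Lemma 2. ∎

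## B Lower Bounds

### B.1 Proof of Theorem 1(b)

The claim is trivial if $C=1$. Otherwise, let $L\ge0$ be the largest integer with $e^{\rho L}<C$. Then $e^{\rho(L+1)}\ge C$, and the definition of $C$ forces $W_L\ge C$.

We use the diary distractor of Section 3. A path to time $h$ is *consistent* with $(s,\xi)$ if it ends in $s$ and its trace matches every nonblank entry of $\xi$.

**Lemma 4.** *If $\xi$ has no $L+1$ consecutive blanks, then all paths consistent with $(s,\xi)$ are $L$-homotopic.*

*Proof.* Take two consistent paths and a maximal run of blanks $[t,t']$. Their states agree at time $t$, because either $t=1$ or entry $t-1$ is recorded. Their states also agree at time $t'+1$, because either $t'+1=h$ or entry $t'+1$ is recorded.

Replacing the first path's actions on $[t,t']$ by those of the second therefore gives an $L$-adjacent consistent path. Doing this for each run turns the first path into the second. ∎

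Let $\hat v(s,\xi)$ be the class of the lexicographically first consistent path, or an arbitrary class if there is none. We define two instances.

- In $M_0$, the endogenous dynamics are the given skeleton, and $x_h=(s_h,\xi_h,\hat v(s_h,\xi_h))$.
- In $M_1$, the endogenous state is the $L$-homotopy class $v_h$ of the path taken so far. This defines deterministic dynamics, since appending an action preserves $L$-adjacency. The diary records $(s(v_h),a_h)$, and $x_h=(s(v_h),\xi_h,v_h)$.

Both instances satisfy Definition 1 with leakage $\rho$. Their decoders are the first and third coordinates of the observation, respectively. Let $\Phi$ consist of these two maps.

Couple the instances by using the same blanks and the same learner randomness. By Lemma 4, they produce identical observations until some episode contains $L+1$ consecutive blanks. This has probability at most $He^{-\rho(L+1)}\le H/C$ per episode.

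Put $n=C/(4H)$. A correct output in $M_1$ has size at least $W_L\ge n$, so $\mathbb P_{M_1}(\text{cost}<n)\le1/4$. The event $\{\text{cost}<n\}$ is determined by fewer than $n$ episodes. Therefore
$$\mathbb P_{M_0}(\text{cost}<n)\le\frac14+\frac{nH}{C}=\frac12 .\qquad∎$$

### B.2 Proof of Theorem 2(b)

**Blocks.** Time $1$ forms block $0$. It is followed by blocks $1,\dots,K$. For $1\le j<K$, block $j$ has length
$$L_j=\Big\lceil\frac{\min\{b',(K-j)\ln m\}}{\rho}\Big\rceil .$$
Comparing the sum with an integral and using (1),
$$1+\sum_{j=1}^{K-1}L_j\le K+\frac{I_{b'}(K\ln m)}{\rho\ln m}\le H-1 .$$
Block $K$ takes the remaining time steps.

Let $e_0=0$, and let $e_j=e^{-\rho L_j}$ for $1\le j<K$. Set $\sigma_j=e_j$ if $e_j\le\eta/2$, and $\sigma_j=0$ otherwise. By the choice of $L_j$,
$$\sigma_j\ne e_j\quad\Longrightarrow\quad e_j\le m^{-(K-j)}.\tag{2}$$

**Endogenous dynamics.** An instance is indexed by a secret word $w\in[m]^K$. The states are the *corridors* $1,\dots,m$ and a special state $\star$. Any further states are unreachable and behave like corridor $1$. The agent starts in $\star$, and its state is constant within each block.

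At the last step of block $j-1$, its action selects some $c_j\in[m]$ through a fixed surjection $\mathcal A\to[m]$. If it is in $\star$ and $c_j=w_j$, it stays in $\star$ with probability $1-\sigma_{j-1}$. In all other cases it moves to corridor $c_j$.

Assumption 1 holds because $2\sigma_{j-1}\le\eta$. In the skeleton, exactly the paths that spell $w$ reach $\star$ at time $H$.

**Distractor.** The distractor is a pair $(P,D)$, where each entry is a word of length at most $K$ or the symbol $\bot$. In block $j\ge1$, define the *displayed word*
$$y(s,P)=\begin{cases}w_{1:j}&\text{if }s=\star,\\ Pc&\text{if }s=c\in[m],\ P\ne\bot\text{ and }Pc\ne w_{1:j},\\ \bot&\text{otherwise.}\end{cases}$$
In block $0$ the displayed word is empty.

The distractor enters block $1$ with $P$ empty and $D=\bot$. At each later transition it *notices* the agent with probability $1-e^{-\rho}$, in which case it sets $D\leftarrow y(s,P)$. On the transition that leaves a block, it then also sets $(P,D)\leftarrow(D,\bot)$. The update depends on the agent only when the distractor notices, so the leakage is $\rho$.

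**Observations.** For now, the agent sees $(h,c,y)$, where $c$ is its corridor and $\star$ is shown as corridor $w_j$. In block $0$, $c$ is a fixed symbol. Thus $c$ is always the corridor the agent selected.

The decoder $\phi_w$ returns $\star$ if $y=w_{1:j}$, and returns $c$ otherwise. It is exact. Let $\Phi=\{\phi_w:w\in[m]^K\}$. We restore the disjointness of emission supports at the end of the proof.

The displayed word is constant within block $j$, and we denote it by $y_j$. We use the convention $\bot c=\bot$.

**Lemma 5.** *Given the visible history and the choice $c_j$, the next displayed word is $y_{j-1}c_j$ unless it is wiped to $\bot$. The probability of a wipe is $\sigma_{j-1}$ if $y_{j-1}c_j=w_{1:j}$, and is $e_{j-1}$ otherwise.*

*Proof.* The distractor misses all of block $j-1$ with probability $e_{j-1}$. This event is independent of the visible history, because $D$ is not displayed. On entering block $j$, we have $P=\bot$ if the block was missed, and $P=y_{j-1}$ otherwise.

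If $y_{j-1}c_j\ne w_{1:j}$, the new state is corridor $c_j$. The display is then $\bot$ after a miss, and $y_{j-1}c_j$ otherwise.

If $y_{j-1}c_j=w_{1:j}$, the agent was in $\star$. Without a slip, the display is $w_{1:j}$. After a slip, the state is corridor $w_j$ and $P\in\{w_{1:j-1},\bot\}$, so the display is $\bot$. ∎

**Comparison with a reference process.** Consider the visible process that always wipes with probability $e_{j-1}$. It does not depend on $w$. Draw $w$ uniformly, and couple a learner's interactions with the true process and the reference process.

By Lemma 5, they can be coupled to agree until the following happens for some $j$: the reference process has $y_{j-1}c_j=w_{1:j}$, it wipes, and $\sigma_{j-1}\ne e_{j-1}$. The reference interaction is independent of $w$. So by (2), for a given episode and a given $j\in\{2,\dots,K\}$, this event has probability at most
$$m^{-j}\,m^{-(K-j+1)}\le m^{-K}.$$
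The reference process also has $y_K=w$ with probability at most $m^{-K}$ per episode. Hence, for every learner,
$$\mathbb P(\text{it visits }\star\text{ at time }H\text{ within }n\text{ episodes})\le nKm^{-K}.\tag{3}$$
The same bound holds if such a visit yields an observed reward, since all rewards are zero before the first visit.

**Restoring disjoint supports.** We use the familiar device of a random emission map; see, for example, Sekhari et al. (2021). Let $Z$ be the finite set of triples $(h,s,\xi)$, and let $\beta:Z\times[M]\to[|Z|M]$ be a bijection. In latent state $z$, append the tag $\beta(z,\iota)$ to the observation, where $\iota$ is uniform on $[M]$. For each $\beta$, distinct latent states now have disjoint supports. The decoders ignore the tag.

Draw $\beta$ uniformly and independently of $w$, and draw the $nH$ indices $\iota$ in advance. For $M\ge8(nH)^2$, they are distinct with probability at least $7/8$. Given distinct indices, each tag is uniform over the unused values, regardless of $w$ and the latent history. The learner could generate such tags itself. So tags increase the bound in (3) by at most $1/8$.

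**Conclusion.** Take an algorithm as in the theorem, and let it execute each path of $\Psi_H$ once after it stops. On every instance, it visits $\star$ at time $H$ within $n$ episodes with probability at least $\frac34\cdot\frac78$. Averaging over $w$ and $\beta$ gives
$$\tfrac{21}{32}\le nKm^{-K}+\tfrac18,$$
so $n\ge m^K/(2K)$. ∎

## C Proof of Corollary 1

Here $m=S-1$. Let $K\ge0$ be the largest integer satisfying (1), and put $y=(K+1)\lambda$. By Theorem 2(b), or trivially if $K=0$,
$$\ln N^\star\ge y-O(\ln H).$$
Since $K+1$ violates (1),
$$I_{b'}(y)+\rho y>\rho\lambda(H-1).\tag{4}$$

**Part (a).** We have $\bar L=b'=\infty$, and Theorem 2(a) gives the upper bound. Inequality (4) gives $(y+\rho)^2>2\rho\lambda(H-1)$, so $y\ge\sqrt{2\rho\lambda H}-O(1)$.

**Part (b).** Since $\eta\to0$, both $\rho\bar L$ and $b'$ equal $(1+o(1))\ln(1/\eta)$. For $\theta\ge1$, concavity gives $B_b(\theta u)\le\theta B_b(u)$. Together with $I_b\le I_{\theta b}\le\theta I_b$, this gives
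$$B_{\theta b}(u)\le B_b(u)\le\theta B_{\theta b}(u).$$
So changing $b$ or $u$ by a factor $1+o(1)$ changes $B_b(u)$ by a factor $1+o(1)$. Also $B_b(\rho\lambda H)\ge\sqrt{2\rho\lambda H}$, so factors polynomial in $H$ are negligible. The upper bound now follows from Theorem 2(a).

For the lower bound, (4) forces $y\to\infty$. Since $b'\to\infty$ and $I_{b'}(y)\ge\frac y2\min\{\frac y2,b'\}$, we have $\rho y=o(I_{b'}(y))$. Then (4) gives $I_{b'}(y)\ge(1-o(1))\rho\lambda H$, and hence $y\ge(1-o(1))B_{b'}(\rho\lambda H)$. ∎

## D Proof of Proposition 1

**Part (a).** Every vertex link of $X$ is a subgraph of a $4$-cycle, so Fact 2 applies to the graph $\tilde G$ of its universal cover. Lift all paths to $\tilde G$, starting from a fixed lift $o$ of the start cell.

Call it a *local change* to replace at most two consecutive actions by as many actions that lead between the same vertices of $\tilde G$. A local change is a $2$-adjacency.

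*Step 1: any two geodesics from $o$ to a vertex $z$ are related by local changes.* We use induction on the distance $d(o,z)$. Let $u$ and $v$ be their penultimate vertices. If $u=v$, apply the induction hypothesis.

Otherwise, Fact 2 gives a common neighbor $p$ of $u$ and $v$ with $d(o,p)=d(o,z)-2$. Fix a geodesic to $p$. By induction, the two geodesics can be changed into this one followed by $p,u,z$ and by $p,v,z$, respectively. These differ by one local change.

*Step 2: every path can be changed into a geodesic followed by stays.* We use induction on the length, so consider a geodesic, then stays, then an action $a$. If $a$ does not move the agent, replace it by a stay. Otherwise, move $a$ ahead of the stays by local changes.

If $a$ increases the distance from $o$, we are done. If not, it decreases the distance, since $\tilde G$ is bipartite. By Step 1 we may assume that the geodesic ends with the reverse of $a$. Replace these two moves by stays.

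*Counting.* By Steps 1 and 2, paths of equal length that are homotopic in $X$ are $2$-homotopic. With no pond, Fact 3 gives $W_2\le S$.

With one pond, fix a ray that starts inside it and avoids all lattice points. By Fact 3, a path's homotopy class is determined by its endpoint and its signed number of crossings of the ray. That number has absolute value less than $H$, so $W_2\le2SH$. Taking $L=2$ in Definition 2 proves (a).

**Part (b).** Let $r=\lceil\sqrt H\rceil$, and consider the squares $[0,2r]\times[-r,r]$ and $[-2r,0]\times[-r,r]$. Let the park consist of all lattice points of $[-3r,3r]^2$ that are not in the interior of either square. The agent starts at the origin. The centers $(\pm r,0)$ are at $\ell_\infty$ distance at least $r$ from every cell.

Suppose $L<r$. Two $L$-adjacent paths differ by a closed walk that stays within $\ell_\infty$ distance $L$ of a cell. That box contains neither center, so the two paths are homotopic in the plane with the centers removed.

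The boundaries of the squares are loops of length $8r$ through the origin, and they freely generate the fundamental group of this punctured plane. Distinct positive words in the two loops therefore give distinct classes, so
$$W_L\ge2^{\lfloor(H-1)/(8r)\rfloor}.$$
For $L\ge r$, we instead have $e^{\rho L}\ge e^{\rho\sqrt H}$. Hence $C=e^{\Omega(\sqrt H)}$. ∎

## E Existing Results

**Fact 1 (Chernoff bounds).** Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$, and let $\theta\in(0,1]$.

- If the mean is at most $\mu$, then $\mathbb P(\bar X\ge(1+\theta)\mu)\le e^{-\theta^2n\mu/3}$.
- If the mean is at least $\mu$, then $\mathbb P(\bar X\le(1-\theta)\mu)\le e^{-\theta^2n\mu/2}$.

**Fact 2 (Gromov, 1987; Chepoi, 2000).** A simply connected square complex whose vertex links have no cycles shorter than four is CAT(0), and its graph is median. In particular, the graph is bipartite. Moreover, if $u\ne v$ are neighbors of $z$ with $d(o,u)=d(o,v)=d(o,z)-1$, then $u$ and $v$ have a common neighbor at distance $d(o,z)-2$ from $o$.

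**Fact 3 (Planar topology).** A connected finite polyhedron in the plane whose complement has $k$ bounded components has free fundamental group of rank $k$. For $k=1$, the winding number around a point of the bounded component is an isomorphism from this group to $\mathbb Z$.
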